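# Exact Distributionally Robust Cascading Risk in Multi-Agent Rendezvous under Semidefinite Covariance Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one agent in a noisy, time-delayed consensus network strays from the agreed rendezvous time, others may follow. Pandey and Motee measure this effect by a worst-case conditional expectation over the centered Gaussian laws whose covariance lies between two multiples of a nominal matrix. Their main theorem leaves the supremum unevaluated. We show that it is attained at an explicit rank-one update of the smallest admissible covariance, and that it equals the maximum of an explicit function of one variable. Their three-variable program for this quantity is strictly conservative, by a ratio that has no uniform bound. We also treat up to $n-2$ failures among $n$ agents. The result is exact when the failed deviations are measured. When only their signs and thresholds are known, it holds up to an additive constant independent of the thresholds. Finally, we construct an ambiguity set covering simultaneous errors in the noise level, the common delay and all edge weights of an undirected network, provided every admissible network is stable.

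## I. Introduction

Teams of autonomous agents often negotiate a meeting time by a consensus protocol. Noise and communication delay keep their estimates from agreeing exactly, and the network correlates the errors. A large deviation at one agent therefore warns of deviations elsewhere. The strength of this warning depends on parameters that are seldom known precisely.

Pandey and Motee [1] model this uncertainty by the Gaussian laws $\mathcal N(0,\Sigma)$ with $\ell\Sigma_0\preceq\Sigma\preceq u\Sigma_0$. Their distributionally robust (DR) cascading risk is determined by

$$\sup_\Sigma\ \mathbb E_\Sigma\big[\,|y_j|\ \big|\ |y_i|>\bar\delta\,\big],$$

where $y_i$ is the deviation of agent $i$. Theorem 1 of [1] computes the expectation for a fixed $\Sigma$. For the supremum, Proposition 5 of [1] lets the two variances range independently and leaves the correlation free. This discards the nominal correlation, which is what carries a failure from one agent to another. Here we solve the original problem.

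### Our Contributions

- We evaluate the supremum by a scalar maximization and identify a worst-case covariance (Theorem 1). The same one-parameter family contains a worst case for every nondecreasing convex loss of polynomial growth.
- We give a closed form within a factor two of the supremum, with the exact growth rate in $\bar\delta$. We also quantify the overestimate in [1] (Corollaries 1 and 2).
- We allow $m\le n-2$ failed agents. For measured deviations, the worst case is again a scalar maximization (Theorem 2). For threshold events with known signs, finitely many convex programs determine it up to a threshold-independent error (Theorem 3).
- We bound the covariance under independent edge-weight errors with nonzero delay, assuming stability throughout the uncertainty range (Proposition 1).
- We derive network-wide limits on the growth rate of the risk (Theorem 4).

### Relation to Prior Work

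The framework of [1] grew out of [2], [3]. Multiple failures and arbitrary weight variations are the two directions left open in the conclusion of [1]. With nonzero delay, its covariance bounds require a common scaling of all weights and a Laplacian spectrum lying on one side of a critical value. Liu et al. [4] treat one threshold observation or several exact observations, for a known covariance. Convexity of a scalar performance measure in the edge weights appears in [6]. We need a matrix-valued concavity property of the inverse covariance instead.

Several of our tools are classical. Differentiation of Gaussian integrals in the covariance goes back to Plackett and Price [7]. The angle $\theta$ below is the one in the Kantorovich and Wielandt inequalities [8]. Leamer [9] showed that semidefinite bounds on a prior covariance confine the posterior mean to an ellipsoid, and the same geometry underlies Theorems 2 and 3. Theorem 3 also uses dominating points, as in [10], and a standard moment bound about the mode of a strongly log-concave law, as in [11].

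## II. Preliminaries and Notation

Throughout, $n\ge3$, the vectors $e_i$ form the standard basis, and $M_n=I-\frac1n\mathbf 1\mathbf 1^\top$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Graphs are undirected and connected, with positive weights $\omega_e$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $L^\dagger$.

Let $W,Z$ be independent standard normal variables, with density $\phi$ and upper tail $\bar\Phi$. A *loss* is a nondecreasing convex function $\psi:[0,\infty)\to\mathbb R$ of at most polynomial growth. For $s>0$ put

$$A_\psi(\mu,s)=\mathbb E\,\psi(|\mu+sZ|).$$

This function is smooth, even and convex in $\mu$, so it is nondecreasing in $|\mu|$. By Jensen's inequality it is nondecreasing in $s$. For $\psi(r)=r$ we drop the subscript:

$$A(\mu,s)=\mu\operatorname{erf}\Big(\frac{\mu}{\sqrt2\,s}\Big)+2s\,\phi\Big(\frac\mu s\Big).\tag{1}$$

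In this case both monotonicities are strict.

## III. Problem Formulation

The agents' estimates of the rendezvous time, and their deviations from the average, obey

$$d\mathbf x_t=-L\,\mathbf x_{t-\tau}\,dt+b\,d\mathbf w_t,\qquad \mathbf y_t=M_n\mathbf x_t.$$

Here $b\neq0$ and $\mathbf w_t$ is a standard Brownian motion. The network is *stable* if $\tau\lambda_n<\pi/2$. In that case $\mathbf y_t$ converges in law to $y\sim\mathcal N(0,\Sigma)$, and the kernel of $\Sigma$ is spanned by $\mathbf 1$.

Let $\Sigma_0$ be the nominal covariance, with diagonal entries $\sigma_{0,i}^2$. For $0<\ell<u$, the ambiguity set is

$$\mathcal M=\{\Sigma:\ \ell\Sigma_0\preceq\Sigma\preceq u\Sigma_0\},$$

where each matrix stands for its centered Gaussian law. In [1], $\ell=1-\varepsilon^-$ and $u=1+\varepsilon^+$.

**Definition 1** ([1]). For a tolerance $c\ge0$, a failure threshold $\bar\delta>0$ and $i\ne j$, the DR cascading risk is $\mathcal R_i^j=\max\{V_i^j-c,0\}$, where

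$$V_i^j=\sup_{\Sigma\in\mathcal M}\mathbb E_\Sigma\big[\,|y_j|\ \big|\ |y_i|>\bar\delta\,\big].$$

We describe the size of $\mathcal M$ by the function $k(t)=\sqrt{(u-t)(t-\ell)}$ on $[\ell,u]$ and by the acute angle $\theta$ with

$$\sin\theta=\frac{u-\ell}{u+\ell},\qquad \tan\theta=\frac{u-\ell}{2\sqrt{\ell u}}.$$

**Problem Statement:** Evaluate $V_i^j$, extend the evaluation to several failures, and find valid $\ell,u$ when all parameters are uncertain at once.

Section IV collects preliminary results, and Section V constructs the ambiguity set. Section VI evaluates the risk. Sections VII and VIII give limits and examples. Proofs are in the Appendix.

## IV. Preliminary Results

**Lemma 1** ([5]; see also [1, Lemma 1]). *The steady-state covariance of a stable network is*

$$\Sigma(b,\tau,L)=\frac{b^2}{2}L^\dagger G(\tau L),\qquad G(x)=\frac{\cos x}{1-\sin x}=\tan\Big(\frac\pi4+\frac x2\Big).$$

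The next lemma lets us work with the relevant agents alone.

**Lemma 2.** *Let $S_0$ be a principal submatrix of $\Sigma_0$ of order at most $n-1$. Then $S_0\succ0$. The corresponding submatrices of the members of $\mathcal M$ are exactly the $S$ with $\ell S_0\preceq S\preceq uS_0$.*

Our key observation is that the two variances act on the risk in opposite directions.

**Lemma 3.** *Let $(X,Y)\sim\mathcal N(0,S)$ with $S\succ0$, and let $F_\psi(S)=\mathbb E[\psi(|Y|)\mid |X|>\bar\delta]$ for a loss $\psi$. With the other entries fixed, $F_\psi$ is nondecreasing in $S_{22}$ and nonincreasing in $S_{11}$. If $\psi(r)=r$ and $S_{12}\neq0$, it is strictly decreasing in $S_{11}$.*

## V. Quantifying Distributional Ambiguity

Let $\Sigma_0=\Sigma(b_0,\tau_0,L_0)$, and let $\lambda_{0,k}$ be the eigenvalues of $L_0$. A network is *admissible* if

$$|b^2-b_0^2|\le\alpha_bb_0^2,\qquad \tau_-\le\tau\le\tau_+,\qquad |\omega_e-\omega_{0,e}|\le\alpha_e\omega_{0,e}\ \text{ for every edge }e.$$

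Here $\alpha_b,\alpha_e\in[0,1)$ and $0\le\tau_-\le\tau_0\le\tau_+$. The weights vary independently, so $L$ need not commute with $L_0$.

Let $\Delta$ be the Laplacian with weights $\alpha_e\omega_{0,e}$. All admissible networks are stable if and only if

$$\tau_+\lambda_{\max}(L_0+\Delta)<\pi/2.\tag{2}$$

Let $\eta(\tau)$ be the least $\eta\ge0$ such that

$$\Delta\preceq\eta L_0\qquad\text{and}\qquad\tau\Delta\preceq\eta\big(\tfrac\pi2I-\tau L_0\big).\tag{3}$$

The first inequality compares the perturbation with the margin to disconnection, and the second with the margin to instability.

**Proposition 1** (Covariance Bounds under Arbitrary Weight Errors). *Assume (2). For every admissible $(b,\tau,L)$ we have $\eta(\tau)<1$ and*

$$\frac{\Sigma(b,\tau,L_0)}{1+\eta(\tau)}\preceq\Sigma(b,\tau,L)\preceq\frac{\Sigma(b,\tau,L_0)}{1-\eta(\tau)}.\tag{4}$$

*Moreover, $\ell\Sigma_0\preceq\Sigma(b,\tau,L)\preceq u\Sigma_0$ with*

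$$\ell=\frac{1-\alpha_b}{1+\eta(\tau_-)}\,\frac{G(\tau_-\lambda_{0,n})}{G(\tau_0\lambda_{0,n})},\qquad u=\frac{1+\alpha_b}{1-\eta(\tau_+)}\,\frac{G(\tau_+\lambda_{0,n})}{G(\tau_0\lambda_{0,n})}.$$

*Neither constant in (4) can be improved as a function of $\eta$ alone.*

If all $\alpha_e$ equal $\alpha$, then

$$\eta(\tau)=\alpha\max\Big\{1,\ \frac{\tau\lambda_{0,n}}{\pi/2-\tau\lambda_{0,n}}\Big\}.$$

Thus the delay-free constants $1/(1\pm\alpha)$ remain valid up to half of the nominal delay margin.

## VI. Distributionally Robust Risk of Cascading Failures

### A. Exact Quantification of DR Risk

Fix $i\neq j$. Let $\rho_0$ be the nominal correlation of $y_i$ and $y_j$, and put $\rho_0'=\sqrt{1-\rho_0^2}>0$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma\rho_0=|\rho_0|$, and set

$$a_1=\frac{e_i}{\sigma_{0,i}},\qquad a_2=\frac1{\rho_0'}\Big(\frac{\varsigma e_j}{\sigma_{0,j}}-|\rho_0|a_1\Big).$$

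For $t\in[\ell,u]$ define

$$v_t=\sqrt{t-\ell}\,a_1+\sqrt{u-t}\,a_2,\qquad \Sigma^{(t)}=\ell\Sigma_0+\Sigma_0v_tv_t^\top\Sigma_0,$$

together with the following functions of $t$:

$$p=\sigma_{0,j}\frac{|\rho_0|t+\rho_0'k(t)}{\sqrt t},\qquad s=\sigma_{0,j}\rho_0'\sqrt{\frac{\ell u}{t}},\qquad \sigma=\sqrt{p^2+s^2},\qquad h=\frac{\bar\delta}{\sigma_{0,i}\sqrt t}.$$

**Theorem 1.** *Each $\Sigma^{(t)}$ belongs to $\mathcal M$, and the following hold for every $\bar\delta>0$.*

*(a) For every $\Sigma\in\mathcal M$ there is a $t\in[\ell,u]$ such that, for all losses $\psi$,*

$$\mathbb E_\Sigma\big[\psi(|y_j|)\ \big|\ |y_i|>\bar\delta\big]\le\mathbb E_{\Sigma^{(t)}}\big[\psi(|y_j|)\ \big|\ |y_i|>\bar\delta\big].$$

*(b) The DR cascading risk is $\max\{V_i^j-c,0\}$ with*

$$V_i^j=\max_{\ell\le t\le u}\ \frac{1}{\bar\Phi(h)}\left[\sqrt{\frac2\pi}\,\sigma\,\bar\Phi\Big(\frac{h\sigma}{s}\Big)+p\,\phi(h)\operatorname{erf}\Big(\frac{hp}{\sqrt2\,s}\Big)\right].\tag{5}$$

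*If $t$ attains this maximum, then $\Sigma^{(t)}$ is a worst-case covariance.*

*(c) If $\rho_0\ne0$, the largest covariance $u\Sigma_0$ is not a worst case.*

Part (a) applies to all the losses $(r-x)_+$ at once. The Average Value-at-Risk used in [4] equals $\min_x\{x+\epsilon^{-1}\mathbb E(|y_j|-x)_+\}$ under the conditional law. Its worst case over $\mathcal M$ therefore also lies in the family $\Sigma^{(t)}$.

**Corollary 1.** *Let*

$$g_i^j=\frac{\sigma_{0,j}}{\sigma_{0,i}}\big(|\rho_0|+\rho_0'\tan\theta\big).$$

*Then*

$$\max\Big\{g_i^j\bar\delta,\ \sqrt{2u/\pi}\,\sigma_{0,j}\Big\}\le V_i^j\le g_i^j\bar\delta+\sqrt{2u/\pi}\,\sigma_{0,j}.\tag{6}$$

The ratio of the two bounds is at most two, and it tends to one as $\bar\delta\to0$ or $\bar\delta\to\infty$. We call $g_i^j$ the *slope* of the risk. It is positive even when $\rho_0=0$, so ambiguity alone can couple two nominally independent agents.

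### B. Comparison with the Three-Variable Program

The program in [1, Proposition 5] maximizes the conditional expectation over

$$\sqrt\ell\,\sigma_{0,i}\le\sigma_i\le\sqrt u\,\sigma_{0,i},\qquad\sqrt\ell\,\sigma_{0,j}\le\sigma_j\le\sqrt u\,\sigma_{0,j},\qquad|\rho|<1.$$

Let $B_i^j$ be its supremum, before $c$ is subtracted.

**Corollary 2.** *With $h_*=\bar\delta/(\sqrt\ell\,\sigma_{0,i})$,*

$$V_i^j<B_i^j=\sqrt u\,\sigma_{0,j}\frac{\phi(h_*)}{\bar\Phi(h_*)},\qquad\lim_{\bar\delta\to\infty}\frac{B_i^j}{V_i^j}=\frac{\sqrt{u/\ell}}{|\rho_0|+\rho_0'\tan\theta}.$$

The program is thus a strict relaxation of the problem in Definition 1. On the equally weighted complete graph, $|\rho_0|=1/(n-1)$. The limiting ratio then tends to $2u/(u-\ell)$ as $n\to\infty$, which is unbounded as the ambiguity shrinks.

### C. Multiple Failures

Let $\mathcal I$ be a set of $m$ agents, with $1\le m\le n-2$, and let $j\notin\mathcal I$. First suppose that $y_{\mathcal I}=z$ is measured, as in [4]. Define the nominal quantities

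$$\mu_0=\Sigma_{0,j\mathcal I}\Sigma_{0,\mathcal{II}}^{-1}z,\qquad s_0^2=\sigma_{0,j}^2-\Sigma_{0,j\mathcal I}\Sigma_{0,\mathcal{II}}^{-1}\Sigma_{0,\mathcal Ij},\qquad r^2=z^\top\Sigma_{0,\mathcal{II}}^{-1}z.$$

**Theorem 2.** *For every $z\in\mathbb R^m$ and every loss $\psi$,*

$$\max_{\Sigma\in\mathcal M}\mathbb E_\Sigma\big[\psi(|y_j|)\ \big|\ y_{\mathcal I}=z\big]=\max_{\ell\le v\le u}A_\psi\Big(|\mu_0|+\frac{s_0\,r\,k(v)}{\sqrt{\ell u}},\ s_0\sqrt v\Big).$$

Next suppose we know only that $\varsigma_iy_i>\bar\delta_i$ for each $i\in\mathcal I$. Here $\bar\delta_i>0$, and the sign $\varsigma_i$ records whether the agent is early or late. For $m=1$, symmetry makes this equivalent to Definition 1.

Let $S_0$ be the nominal covariance of $((\varsigma_iy_i)_{i\in\mathcal I},y_j)$, and let $K=\{x\in\mathbb R^{m+1}:x_i\ge\bar\delta_i\text{ for }i\in\mathcal I\}$. For nonempty $J\subseteq\mathcal I$ put

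$$r_J^2=\min\{x^\top S_0^{-1}x:\ x_i\ge\bar\delta_i\text{ for }i\in J\},$$

$$D_J=\{x\in K:\ x_i=\bar\delta_i\text{ for }i\in J,\quad x^\top S_0^{-1}x\le r_J^2/\cos^2\theta\}.$$

Finally, let $\Gamma=\max\{|x_j|:x\in\bigcup_JD_J\}$.

**Theorem 3.** *For all signs and all positive thresholds,*

$$\Big|\sup_{\Sigma\in\mathcal M}\mathbb E_\Sigma\big[\,|y_j|\ \big|\ \varsigma_iy_i>\bar\delta_i\text{ for all }i\in\mathcal I\big]-\Gamma\Big|\le\sigma_{0,j}\sqrt{u(m+1)}.$$

The number $\Gamma$ is homogeneous of degree one in the thresholds, so it gives the exact slope when they are scaled together. Computing it takes one quadratic program and two second-order cone programs for each of the $2^m-1$ sets $J$.

If the signs are unknown, the conditional law is a mixture over sign patterns. The largest $\Gamma$ over the patterns, plus the same constant, is then an upper bound. We do not claim a matching lower bound in that case.

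## VII. Fundamental Limits

Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme nonzero eigenvalues of $\Sigma_0$. Define a function $\gamma_n$ and an acute angle $\Theta$ by

$$\gamma_n(\theta)=\frac{1+\sqrt{n(n-2)}\,\tan\theta}{n-1},\qquad\sin\Theta=\frac{u\nu_{\max}-\ell\nu_{\min}}{u\nu_{\max}+\ell\nu_{\min}}.$$

**Theorem 4.** *For every stable nominal network and every common threshold $\bar\delta>0$,*

$$\min\{1,\gamma_n(\theta)\}\,\bar\delta\le\max_{i\ne j}V_i^j\le\gamma_n(\Theta)\,\bar\delta+\sqrt{\frac{2u\nu_{\max}}{\pi}\Big(1-\frac1n\Big)}.$$

*On the equally weighted complete graph, $\Theta=\theta$ and every pair has slope $\gamma_n(\theta)$. Hence, for fixed $n,\ell,u$ with $\gamma_n(\theta)\le1$, this graph minimizes the largest slope.*

Unlike the bounds in [1, Theorems 2 and 3], these do not rely on an approximation of the error function. Since $\gamma_n(\theta)\to\tan\theta$ as $n\to\infty$, ambiguity leaves a positive floor on the largest slope that neither size nor topology removes.

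## VIII. Case Studies

### A. The Complete Graph

We take the parameters of [1]: $n=21$, $b=4$, $\tau=0.05$, weights $0.5$, $c=0.1$ and $\bar\delta=5.1$. We let each of the 210 weights vary independently by $5\%$.

Since $\tau\lambda_{0,n}=0.525<\pi/4$, Proposition 1 gives $\ell=1/1.05$ and $u=1/0.95$. Then $\sin\theta=|\rho_0|=0.05$, so $g_i^j=0.1$. Lemma 1 gives $\sigma_{0,j}\approx1.122$, and (6) yields

$$0.81\le\mathcal R_i^j\le1.33.$$

On the same ambiguity set, the three-variable program returns a risk above $\sqrt{u/\ell}\,\bar\delta-c>5.26$.

### B. A Network That Attains the Slope

The set $\mathcal M$ may contain covariances that no admissible network generates. In general, therefore, our values are upper bounds for the worst case over physical parameters. The slope can nevertheless be attained.

Take the path $1-2-3$ with $\tau=0$ and known $b$. Let the nominal weights be $\omega_{12}=1+\alpha$ and $\omega_{23}=1-\alpha$, each with relative error $\alpha\in(0,1/3]$. Proposition 1 gives $\sin\theta=\alpha$.

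By Lemma 1, the two edge differences are independent, with variances $b^2/(2\omega_e)$. With $w=\omega_{23}/(\omega_{12}+\omega_{23})$, the pair $(y_2,y_1)$ therefore satisfies

$$\rho\,\sigma_1/\sigma_2=1-3w,\qquad\sqrt{1-\rho^2}\,\sigma_1/\sigma_2=3\sqrt{w(1-w)}.$$

Nominally $w=(1-\alpha)/2$, so $g_2^1=(1-3\alpha)/2+3\alpha/2=1/2$. The admissible network with both weights equal to $1-\alpha^2$ has $w=1/2$. Its own slope $|\rho|\sigma_1/\sigma_2$ is also $1/2$.

## IX. Conclusion

Over a semidefinite interval of Gaussian covariances, the DR cascading risk reduces to a scalar maximization, both for one threshold failure and for several measured failures. Such an interval also covers independent weight errors under delay whenever all admissible networks are stable. Two problems remain open: an exact formula for several threshold failures, and the exact worst case over the physical parameters.

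## Appendix

### Proof of Lemma 2

Write $S_0=C\Sigma_0C^\top$, where $C$ selects the coordinates. A nonzero vector $C^\top x$ has a zero entry, so it is not a multiple of $\mathbf 1$. Hence $S_0\succ0$. Submatrices clearly inherit the two inequalities.

Conversely, let $\ell S_0\preceq S\preceq uS_0$. Put $U=\Sigma_0C^\top S_0^{-1}$ and

$$\Sigma=\ell\Sigma_0+U(S-\ell S_0)U^\top.$$

Since $CU=I$, we have $C\Sigma C^\top=S$. The matrix $\Sigma_0^{1/2}C^\top S_0^{-1}C\Sigma_0^{1/2}$ is an orthogonal projection, so $US_0U^\top\preceq\Sigma_0$. Therefore $\Sigma\in\mathcal M$. ∎

### Proof of Lemma 3

Write $Y=\beta X+sZ$, where $Z$ is independent of $X$, $\beta=S_{12}/S_{11}$ and $s^2=S_{22}-S_{12}^2/S_{11}$. Raising $S_{22}$ only raises $s$, which proves the first claim.

Let $f(x,y)$ be the joint density and $f_X$ the density of $X$. Put $a(x)=A_\psi(\beta x,s)$, so that $\int\psi(|y|)f(x,y)\,dy=f_X(x)a(x)$. By symmetry, $F_\psi=N/P$ with

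$$N=\int_{\bar\delta}^\infty f_X\,a\,dx,\qquad P=\int_{\bar\delta}^\infty f_X\,dx.$$

The characteristic function shows that $\partial f/\partial S_{11}=\frac12\partial_x^2f$. Polynomial growth of $\psi$ permits differentiation under the integrals, which gives

$$\frac{\partial N}{\partial S_{11}}=-\tfrac12(f_Xa)'(\bar\delta),\qquad\frac{\partial P}{\partial S_{11}}=-\tfrac12f_X'(\bar\delta).$$

Using $f_X'(x)=-xf_X(x)/S_{11}$, we obtain

$$\frac{\partial F_\psi}{\partial S_{11}}=-\frac{f_X(\bar\delta)}{2P}\Big[a'(\bar\delta)+\frac{\bar\delta}{S_{11}}\big(F_\psi-a(\bar\delta)\big)\Big].$$

The function $a$ is nondecreasing on $[0,\infty)$, and $F_\psi$ is an average of $a$ over $(\bar\delta,\infty)$. Both terms in the bracket are therefore nonnegative. If $\psi(r)=r$ and $\beta\neq0$, then $a'(\bar\delta)=\beta\operatorname{erf}(\beta\bar\delta/(\sqrt2s))>0$. ∎

### Proof of Proposition 1

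We restrict all matrices to $\mathbf 1^\perp$. We have $\Delta\preceq(\max_e\alpha_e)L_0$, and (2) gives $\tau\Delta\prec\frac\pi2I-\tau L_0$. Hence $\eta=\eta(\tau)<1$. Also,

$$-\Delta\preceq L-L_0\preceq\Delta.\tag{7}$$

If $\eta=0$, then (4) is trivial. If $\tau=0$, it follows by inverting $(1-\eta)L_0\preceq L\preceq(1+\eta)L_0$. In Steps 1 and 2 we assume $\eta,\tau>0$.

*Step 1: matrix concavity.* Let $\chi(x)=x\cot(\pi/4+x/2)$. This function is nonnegative on $[0,\pi/2]$, and Lemma 1 gives

$$\Sigma(b,\tau,L)^{-1}=\frac{2}{b^2\tau}\chi(\tau L).$$

Put $q_k=2k\pi-\pi/2$. The partial fraction expansion of the cotangent yields

$$\cot\Big(\frac\pi4+\frac x2\Big)=1+\sum_{k\in\mathbb Z}\Big(\frac2{x-q_k}+\frac2{q_k}\Big).$$

Multiplying by $x$, we get

$$\chi(x)=x-2\sum_{k\in\mathbb Z}\Big[\Big(1-\frac x{q_k}\Big)^{-1}-1-\frac x{q_k}\Big].$$

The series converges uniformly on $[0,\pi/2]$, and $1-x/q_k>0$ there. Inversion is convex in the semidefinite order on positive definite matrices. Hence $X\mapsto\chi(X)$ is concave in that order on $\{0\preceq X\preceq\frac\pi2I\}$.

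*Step 2: proof of (4).* We apply the usual Harnack-type argument for nonnegative concave functions. Set

$$X_\pm=\tau L_0\pm\frac{\tau}{\eta}(L-L_0).$$

By (3) and (7), $0\preceq X_\pm\preceq\frac\pi2I$, so $\chi(X_\pm)\succeq0$. Moreover,

$$\tau L=(1-\eta)\tau L_0+\eta X_+,\qquad\tau L_0=\frac{\tau L+\eta X_-}{1+\eta}.$$

Concavity gives $(1-\eta)\chi(\tau L_0)\preceq\chi(\tau L)\preceq(1+\eta)\chi(\tau L_0)$. Inverting proves (4).

*Step 3: joint uncertainty.* Since $G$ is increasing,

$$\Sigma(b,\tau_-,L)\preceq\Sigma(b,\tau,L)\preceq\Sigma(b,\tau_+,L).$$

Apply (4) at $\tau_\pm$. It remains to compare $\Sigma(b,\tau_\pm,L_0)$ with $\Sigma_0$, and these matrices commute. Because $(\log G)'=\sec$, the ratio $G(\tau'\lambda)/G(\tau''\lambda)$ is nondecreasing in $\lambda$ whenever $\tau'\ge\tau''$. The extreme ratios thus occur at $\lambda_{0,n}$. Together with the bounds on $b^2$, this gives the stated $\ell$ and $u$.

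*Step 4: sharpness.* Take $\alpha_e=\alpha$ for all $e$ and $0<\tau\lambda_{0,n}\le\pi/4$, so that $\eta=\alpha$. Choosing $L=(1\pm\alpha)L_0$ multiplies the variance of the second mode by

$$\frac{\chi(\tau\lambda_{0,2})}{\chi((1\pm\alpha)\tau\lambda_{0,2})}.$$

This tends to $1/(1\pm\alpha)$ as $\tau\lambda_{0,2}\to0$, for example along paths of growing length with fixed weights and delay. ∎

### Proof of Theorem 1

The vectors $a_1,a_2$ are orthonormal for the form $\Sigma_0$, so $v_t^\top\Sigma_0v_t=u-\ell$. The Cauchy–Schwarz inequality gives $\Sigma_0v_tv_t^\top\Sigma_0\preceq(u-\ell)\Sigma_0$. Hence $\Sigma^{(t)}\in\mathcal M$.

*(a)* Let $S$ and $S_0$ be the covariances of $(y_i,y_j)$ under $\Sigma$ and $\Sigma_0$. Consider the nonempty compact set

$$\{S':\ \ell S_0\preceq S'\preceq uS_0,\quad S'_{12}=S_{12},\quad S'_{11}\le S_{11},\quad S'_{22}\ge S_{22}\}.$$

Choose $S^*$ in this set to maximize $S'_{22}-S'_{11}$. We can pass from $S$ to $S^*$ through positive definite matrices, by first raising the $(2,2)$ entry and then lowering the $(1,1)$ entry. Lemma 3 gives $F_\psi(S)\le F_\psi(S^*)$ for all losses.

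If $uS_0-S^*$ were positive definite, we could raise $S^*_{22}$ further. If $S^*-\ell S_0$ were positive definite, we could lower $S^*_{11}$ further. Both matrices are therefore singular.

Now use the coordinates $\xi_1=a_1^\top y$ and $\xi_2=a_2^\top y$, in which $S_0$ becomes the identity and

$$y_i=\sigma_{0,i}\xi_1,\qquad\varsigma y_j=\sigma_{0,j}(|\rho_0|\xi_1+\rho_0'\xi_2).$$

In these coordinates $S^*$ has eigenvalues $\ell$ and $u$. Its trace and determinant force it to equal

$$T_\pm=\begin{pmatrix}t&\pm k(t)\\ \pm k(t)&\ell+u-t\end{pmatrix}$$

for some $t\in[\ell,u]$ and some sign. Under $T_\pm$ we may write

$$\xi_1=\sqrt t\,W,\qquad\xi_2=\pm\frac{k(t)}{\sqrt t}W+\sqrt{\frac{\ell u}t}\,Z.$$

The failure event becomes $\{|W|>h\}$. Also $\varsigma y_j=p_\pm W+sZ$, where $p_+=p$ and $|p_-|\le p$. Since $A_\psi$ is nondecreasing in $|\mu|$, the sign $+$ gives at least as large a conditional expectation for every loss. Finally, the covariance of $(\xi_1,\xi_2)$ under $\Sigma^{(t)}$ is exactly $T_+$.

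*(b)* By (a), symmetry and continuity in $t$,

$$V_i^j=\max_{\ell\le t\le u}\mathbb E[A(pW,s)\mid W>h].\tag{8}$$

It remains to evaluate a fixed-covariance expectation, as in [1, Theorem 1]. Using (1) and integrating by parts,

$$\int_h^\infty A(px,s)\phi(x)\,dx=p\,\phi(h)\operatorname{erf}\Big(\frac{hp}{\sqrt2s}\Big)+\frac{2\sigma^2}s\int_h^\infty\phi\Big(\frac{px}s\Big)\phi(x)\,dx.$$

Since $\phi(px/s)\phi(x)=\phi(\sigma x/s)/\sqrt{2\pi}$, the last term equals $\sqrt{2/\pi}\,\sigma\bar\Phi(h\sigma/s)$. This proves (5).

*(c)* Lower the $(1,1)$ entry of $uS_0$ slightly. The resulting matrix still lies between $\ell S_0$ and $uS_0$, so by Lemma 2 it comes from a member of $\mathcal M$. By Lemma 3 its conditional expectation is strictly larger. ∎

### Proof of Corollary 1

Let $p\ge0$ and $s,h>0$ be arbitrary, and let $\sigma^2=p^2+s^2$. Note that $\mathbb E\,A(p|W|,s)=\sqrt{2/\pi}\,\sigma$.

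Given $W>h$, the variable $W$ is stochastically larger than a half-normal variable. The overshoot $W-h$ is stochastically smaller than a half-normal variable, because the ratio of their densities is proportional to $e^{-hx}$. For $x\ge h$ we also have

$$ph\le A(px,s)\le ph+A(p(x-h),s).$$

Therefore

$$\max\{ph,\sqrt{2/\pi}\,\sigma\}\le\mathbb E[A(pW,s)\mid W>h]\le ph+\sqrt{2/\pi}\,\sigma.\tag{9}$$

Along the family in (8), $\sigma^2$ is the variance of $y_j$, so $\sigma^2\le u\sigma_{0,j}^2$. Furthermore,

$$ph=\bar\delta\,\frac{\sigma_{0,j}}{\sigma_{0,i}}\Big(|\rho_0|+\rho_0'\frac{k(t)}t\Big).$$

The quantity $(k(t)/t)^2=(u/t-1)(1-\ell/t)$ is a concave quadratic in $1/t$. Its maximum is $\tan^2\theta$, attained at $t=2\ell u/(\ell+u)$. Thus $\max_tph=g_i^j\bar\delta$. This proves the upper bound and the first lower bound in (6). The second lower bound follows by applying (9) to the law with covariance $u\Sigma_0$. ∎

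### Proof of Corollary 2

Consider a centered Gaussian pair with $|\rho|<1$, and let $h=\bar\delta/\sigma_i$. The events $\{|y_i|>\bar\delta\}$ and $\{|y_j|>\sigma_jh\}$ have equal probability and differ on a set of positive probability. Among events of that probability, the second is the unique maximizer of the integral of $|y_j|$, up to null sets. Hence

$$\mathbb E\big[|y_j|\ \big|\ |y_i|>\bar\delta\big]<\sigma_j\,\phi(h)/\bar\Phi(h),$$

with equality in the limit $|\rho|\to1$.

The ratio $\phi(h)/\bar\Phi(h)=\mathbb E[W\mid W>h]$ is increasing, which gives the formula for $B_i^j$. The inequality $V_i^j<B_i^j$ is strict because $V_i^j$ is attained at a nonsingular pair. The limit follows from (6) and $\phi(h)/\bar\Phi(h)\sim h$. ∎

### Proof of Theorem 2

Put

$$\xi=\Sigma_{0,\mathcal{II}}^{-1/2}y_{\mathcal I},\qquad\zeta=\big(y_j-\Sigma_{0,j\mathcal I}\Sigma_{0,\mathcal{II}}^{-1}y_{\mathcal I}\big)/s_0.$$

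By Lemma 2, the inverse covariance $P$ of $(\xi,\zeta)$ ranges over all matrices with $u^{-1}I\preceq P\preceq\ell^{-1}I$. Write its last column as $(q,1/v)$, where $q\in\mathbb R^m$ and $v\in[\ell,u]$. The observation fixes $\xi$, with $\|\xi\|=r$, and the conditional law of $y_j$ is

$$\mathcal N\big(\mu_0-s_0v\,q^\top\xi,\ s_0^2v\big).$$

The matrix $(P-u^{-1}I)(\ell^{-1}I-P)$ is positive semidefinite. Its last diagonal entry gives

$$\|q\|^2\le\kappa^2:=\Big(\frac1v-\frac1u\Big)\Big(\frac1\ell-\frac1v\Big)=\frac{k(v)^2}{\ell u\,v^2}.$$

The conditional mean therefore has modulus at most $|\mu_0|+s_0rk(v)/\sqrt{\ell u}$. This proves the upper bound.

To attain it for a given $v$, choose a unit vector $e$ with $\xi=re$. On the plane with basis $(e,0),(0,1)$, let $P$ have the matrix

$$\begin{pmatrix}\ell^{-1}+u^{-1}-v^{-1}&\pm\kappa\\ \pm\kappa&v^{-1}\end{pmatrix},$$

whose eigenvalues are $1/\ell$ and $1/u$. Let $P=u^{-1}I$ on the orthogonal complement. One of the two signs gives equality. ∎

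### Proof of Theorem 3

By Lemma 2, the covariance $S$ of $((\varsigma_iy_i)_{i\in\mathcal I},y_j)$ ranges over $\ell S_0\preceq S\preceq uS_0$. The conditional density is proportional to $\exp(-\frac12x^\top S^{-1}x)$ on $K$. Let $x^*(S)$ be its unique mode.

*Step 1: the set of modes is $\bigcup_JD_J$.* Let $\Lambda_J$ be the cone of nonnegative vectors in $\mathbb R^{m+1}$ supported on $J$. Note that $0\notin K$. By the Karush–Kuhn–Tucker conditions, a point $x\in K$ equals $x^*(S)$ exactly when there are a nonempty $J\subseteq\mathcal I$ and a $\lambda\in\Lambda_J$ with

$$x_i=\bar\delta_i\ \ (i\in J),\qquad x=S\lambda.$$

For any vector $w$, the set $\{Tw:\ell I\preceq T\preceq uI\}$ is the closed ball with center $\frac{u+\ell}2w$ and radius $\frac{u-\ell}2\|w\|$. Indeed, $T=\frac{u+\ell}2I+\frac{u-\ell}2U$ for a symmetric contraction $U$, and multiples of reflections reach every point of that ball.

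Apply this with $w=S_0^{1/2}\lambda$ and $T=S_0^{-1/2}SS_0^{-1/2}$. It follows that some $S$ in the interval satisfies $x=S\lambda$ if and only if

$$x^\top S_0^{-1}x\le(\ell+u)\lambda^\top x-\ell u\,\lambda^\top S_0\lambda.\tag{10}$$

Here $\lambda^\top x=\sum_{i\in J}\lambda_i\bar\delta_i$. Quadratic programming duality gives

$$r_J^2=\max_{\lambda\in\Lambda_J}\Big(2\sum_{i\in J}\lambda_i\bar\delta_i-\lambda^\top S_0\lambda\Big).$$

After rescaling $\lambda$ by $(\ell+u)/(2\ell u)$, we see that the maximum of the right side of (10) over $\Lambda_J$ is

$$\frac{(\ell+u)^2}{4\ell u}\,r_J^2=\frac{r_J^2}{\cos^2\theta}.$$

So the modes are exactly the points of $\bigcup_JD_J$. In particular, this union is nonempty and $\Gamma=\max_S|x_j^*(S)|$.

*Step 2: the conditional law stays near its mode.* Fix $S$, write $x^*=x^*(S)$, and put $K'=K-x^*$. This set is convex and contains $0$. For $w\in K'$ let

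$$a(w)=x^{*\top}S^{-1}w,\qquad Q(w)=w^\top S^{-1}w.$$

Optimality of $x^*$ gives $a\ge0$ on $K'$. The conditional density of $w=x-x^*$ is proportional to $e^{-a-Q/2}$ on $K'$.

For $t\ge1$ we have $tK'\supseteq K'$, and hence

$$t^{m+1}\int_{K'}e^{-ta-t^2Q/2}\,dw=\int_{tK'}e^{-a-Q/2}\,dw\ \ge\ \int_{K'}e^{-a-Q/2}\,dw.$$

Taking the right derivative at $t=1$ gives $\mathbb E[a+Q]\le m+1$ under the conditional law. Thus $\mathbb E\,Q\le m+1$.

By the Cauchy–Schwarz inequality, $w_j^2\le S_{jj}Q(w)\le u\sigma_{0,j}^2Q(w)$. Consequently,

$$\big|\,\mathbb E|x_j|-|x_j^*|\,\big|\le\mathbb E|w_j|\le\sigma_{0,j}\sqrt{u(m+1)}.$$

This holds for every $S$ in the interval. Taking suprema and using Step 1 completes the proof. ∎

### Proof of Theorem 4

Every $\Sigma\in\mathcal M$ satisfies $\ell\nu_{\min}M_n\preceq\Sigma\preceq u\nu_{\max}M_n$. The matrix $M_n$ has variances $1-1/n$ and correlations $-1/(n-1)$. Applying Corollary 1 to this larger interval, with nominal matrix $M_n$, gives the upper bound.

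For the lower bound, choose $i$ with the least nominal variance. Since $\Sigma_0\mathbf 1=0$, the numbers $(\Sigma_0)_{ij}/\sigma_{0,i}^2$ with $j\ne i$ sum to $-1$. One of them has modulus $\beta\ge1/(n-1)$. For that $j$,

$$g_i^j=\beta+\tan\theta\sqrt{\sigma_{0,j}^2/\sigma_{0,i}^2-\beta^2}.$$

If $\beta\ge1$, then $g_i^j\ge1$. Otherwise $g_i^j\ge\beta+\tan\theta\sqrt{1-\beta^2}$. This expression is concave on $[1/(n-1),1]$, with endpoint values $\gamma_n(\theta)$ and $1$. In both cases $g_i^j\ge\min\{1,\gamma_n(\theta)\}$, and (6) gives the lower bound.

On the equally weighted complete graph, Lemma 1 shows that $\Sigma_0$ is a multiple of $M_n$. Hence $\Theta=\theta$ and $g_i^j=\gamma_n(\theta)$ for all $i\neq j$. ∎
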